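# The Sharp Scale for Lazy Training of Over-Parameterized Models with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Chizat, Oyallon and Bach proved that an over-parameterized model whose output is multiplied by a large factor $\alpha$ follows its linearization at all times and converges to a global minimizer. Their theorem needs a strongly convex loss and a scale $\alpha$ of order $\kappa^{3/2}$, where $\kappa$ is the condition number of the loss. Polyak–Łojasiewicz arguments lower this to $\kappa^{1/2}$. We show that the correct order is $\sqrt{\log\kappa}$. Above this scale, the linearization error is $O(\sqrt{\log\kappa}/\alpha)$ for the outputs and $O(\sqrt{\log\kappa}/\alpha^2)$ for the parameters, uniformly in time, and both rates are attained. Below it, training can end at a spurious local minimum. For a loss that is only convex, the sharp scale up to time $T$ is $\sqrt{\log T}$. For a fixed number of outputs, we obtain bounds at all times for every convex loss that has a minimizer. For under-parameterized models, the sharp scale is $\kappa$.

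## 1 Introduction

Many guarantees for gradient-based training of non-linear models are obtained by showing that the model stays close to its linearization at initialization. This was established for wide neural networks in [12, 13]. Chizat, Oyallon and Bach [7] named the phenomenon *lazy training* and showed that it can be produced in a general differentiable model by rescaling the output.

Their theorem on over-parameterized models [7, Thm. 2.4] gives both global convergence and a comparison with the linearized model at all times. The scale it requires grows polynomially with the condition number of the loss, and it does not apply when the loss is only convex. In this paper we determine how the scale must depend on the loss.

### 1.1 The rescaled model and its linearization

Let $\mathcal F$ be a Hilbert space, $h:\mathbb R^p\to\mathcal F$ a model, $R:\mathcal F\to\mathbb R_+$ a loss and $w_0\in\mathbb R^p$ an initialization. Write $A=Dh(w_0)$ and $\bar h(w)=h(w_0)+A(w-w_0)$. For $\alpha>0$, let $w(t)$ and $\bar w(t)$ be the gradient flows, started at $w_0$, of
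$$F_\alpha(w)=\alpha^{-2}R(\alpha h(w))\qquad\text{and}\qquad \bar F_\alpha(w)=\alpha^{-2}R(\alpha\bar h(w)).$$
The outputs are $y(t)=\alpha h(w(t))$ and $\bar y(t)=\alpha\bar h(\bar w(t))$, and both start at $y_0=\alpha h(w_0)$. The model is *over-parameterized* if $A$ is surjective.

### 1.2 How large must the scale be?

Suppose that $R$ is $m$-strongly convex and $M$-smooth, with minimizer $y^\star$, and let $\kappa=M/m$. Let $\sigma$ be the smallest positive singular value of $A$ and $L$ a Lipschitz constant of $Dh$. The relevant dimensionless quantity is
$$\delta=\frac{L\,\|y_0-y^\star\|}{\alpha\,\sigma^2}.$$

**The original criterion.** For over-parameterized models, [7, Thm. 2.4] requires $\delta\lesssim\kappa^{-3/2}\sigma/\|A\|$. It concludes that $y(t)\to y^\star$ linearly. If $h(w_0)=0$, it also gives $\sup_t\|y-\bar y\|=O(1/\alpha)$ and $\sup_t\|w-\bar w\|=O(\log\alpha/\alpha^2)$.

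**Polyak–Łojasiewicz criteria.** A local Polyak–Łojasiewicz (PL) inequality bounds the length of the trajectory [16, 14, 6, 11]. Here the bound is of order $\sqrt\kappa\,\|y_0-y^\star\|/(\alpha\sigma)$, so convergence holds when $\delta\lesssim\kappa^{-1/2}$. This is the best previous criterion that we know. Plenk et al. [17] recently compared wide networks with their linearization at all times for losses other than the square loss. They assume either a PL inequality for the loss or a penalty on the parameters.

**Finite horizons.** For a general loss, the constants in [7, Thm. 2.2] are exponential in the horizon $T$. For the square loss, Boix-Adserà and Littwin [4] reduced the scale $T^2$ of [7, Thm. 2.3] to $T$ and proved that this is optimal. These results make no assumption on the rank of $A$, whereas ours do.

### 1.3 Content and contributions

- In Section 2 we prove that $\delta\lesssim(1+\log\kappa)^{-1/2}$ suffices for all the conclusions of [7, Thm. 2.4], and we remove the factor $\log\alpha$ (Theorem 2). We also treat convex losses that are not strongly convex (Theorems 1 and 3) and under-parameterized models (Theorem 4).
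- In Section 3 we show that the threshold and the error rates of Theorems 1 and 2 are optimal up to numerical constants. The threshold is necessary even if one asks only for convergence to a global minimizer (Theorem 5).

**Borrowed ideas.** We adapt to a non-convex objective the classical estimate of $\int t\|w'\|^2dt$ for convex gradient flows [5]. The order $\sqrt{\log\kappa}$ appears in [11] as the worst-case path length for convex quadratics. Normalizing the Lipschitz constant by the initial Jacobian is standard for Newton's method [9], and the kernel norm of the target is used in [1]. Theorem 3 relies on the rectifiability of self-contracted curves [15, 8]. Our examples are inspired by Baillon's convex gradient flow, which keeps turning into new directions [3]. As in [10], we prescribe trajectories first and then obtain the loss from a convex extension theorem.

## 2 Analysis of the Dynamics

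### 2.1 Setting

Throughout, $h$ has a locally Lipschitz differential and $R$ is convex with a locally Lipschitz gradient. Both flows exist for all times because $R\ge0$. We set $\Delta=R(y_0)-\inf R$. Theorems 1 to 3 use the following assumption.

**Assumption (Over-parameterization).** We have $\mathcal F=\mathbb R^n$, and the tangent kernel $K=AA^\top$ is invertible. For some $\omega>0$, the map $w\mapsto K^{-1/2}Dh(w)$ is $\omega$-Lipschitz on the closed ball of radius $1/(25\omega)$ around $w_0$.

If $Dh$ is $L$-Lipschitz on the ball of radius $\sigma/(25L)$, one can take $\omega=L/\sigma$. We measure outputs in the kernel norm $\|y\|_K=\|K^{-1/2}y\|$, which satisfies $\sigma\|y\|_K\le\|y\|\le\|A\|\|y\|_K$.

**Displacement of the linearized flow.** Given a horizon $T\in(0,\infty]$, let $D>0$ be any number such that
$$\|\bar y(t)-y_0\|_K\le D\qquad\text{for all finite } t\le T.$$
For every $\hat y\in\mathcal F$, convexity gives $\frac{d}{dt}\frac12\|\bar y-\hat y\|_K^2\le R(\hat y)-R(\bar y)$. Hence $D=2\|y_0-y^\star\|_K$ is valid for $T=\infty$ whenever $R$ has a minimizer $y^\star$. For the cross-entropy with hard labels there is a $\hat y$ of norm $O(\log T)$ with $R(\hat y)\le1/T$, so one can take $D=O(\log T)$.

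### 2.2 Bounds on a finite horizon

**Theorem 1 (Convex loss).** *Let $T<\infty$, and let $\Lambda\ge1$ satisfy*
$$\Lambda^2\ge\log\left(1+T\Delta/D^2\right).\tag{1}$$
*If $\alpha\ge50\,\omega D\Lambda$, then for all $t\le T$,*
$$\|w(t)-w_0\|\le\frac{2D}{\alpha},\qquad\|w(t)-\bar w(t)\|\le\frac{48\,\omega D^2\Lambda}{\alpha^2},\qquad\|y(t)-\bar y(t)\|_K\le\frac{24\,\omega D^2\Lambda}{\alpha}.\tag{2}$$

These are the three estimates of [7, Thm. 2.2]. For an over-parameterized model and a convex loss with a minimizer, the exponential dependence on $T$ becomes $\sqrt{\log T}$. The bounds involve neither the dimensions nor a smoothness constant of $R$.

### 2.3 Bounds at all times and convergence

**Over-parameterized case.** The following is our main result.

**Theorem 2 (Strongly convex loss).** *If $R$ is $m$-strongly convex, then Theorem 1 holds on the horizon $T=\infty$, with $T$ replaced by $2/(m\sigma^2)$ in (1). Moreover, $R(y(t))-\min R\le\Delta e^{-1.8m\sigma^2t}$.*

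*In particular, suppose that $R$ is also $M$-smooth, that $Dh$ is $L$-Lipschitz on the ball of radius $\sigma/(25L)$ around $w_0$, and that*
$$\delta\sqrt{1+\log\kappa}\le\frac1{100}.\tag{3}$$
*Then for all $t\ge0$,*
$$\|y(t)-y^\star\|\le\sqrt\kappa\,\|y_0-y^\star\|\,e^{-0.9m\sigma^2t},\qquad\|w(t)-w_0\|\le\frac{4\|y_0-y^\star\|}{\alpha\sigma},$$
$$\|y(t)-\bar y(t)\|_K\le96\,\delta\sqrt{1+\log\kappa}\;\frac{\|y_0-y^\star\|}{\sigma},\qquad\|w(t)-\bar w(t)\|\le192\,\delta\sqrt{1+\log\kappa}\;\frac{\|y_0-y^\star\|}{\alpha\sigma}.$$

When $h(w_0)=0$, the last bound is $O(1/\alpha^2)$.

**Without strong convexity.** If the constants may depend on the number $n$ of outputs, the logarithms disappear. A curve $Z$ is *self-contracted* if $\|Z(s_3)-Z(s_2)\|\le\|Z(s_3)-Z(s_1)\|$ whenever $s_1\le s_2\le s_3$. By [15, 8], there is a constant $\Gamma\ge1$, depending only on $n$, such that every bounded self-contracted curve in $\mathbb R^{n+1}$ has length at most $\Gamma$ times its diameter.

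**Theorem 3 (Convex loss, fixed number of outputs).** *Let $T\in(0,\infty]$. If $\alpha\ge125\,\Gamma^2\omega D$, then for all finite $t\le T$,*
$$\|w(t)-w_0\|\le\frac{2D}{\alpha},\qquad\|w(t)-\bar w(t)\|\le\frac{120\,\Gamma\omega D^2}{\alpha^2},\qquad\|y(t)-\bar y(t)\|_K\le\frac{60\,\Gamma\omega D^2}{\alpha}.$$
*If $T=\infty$, then $w(t)$ converges to a global minimizer of $F_\alpha$.*

Uniform lazy training therefore holds for every convex loss that has a minimizer. The loss enters the bounds only through the distance to that minimizer.

**Under-parameterized case.** We now drop the over-parameterization assumption and let $\mathcal F$ be any Hilbert space. The next result is a quantitative form of [7, Thm. 2.5].

**Theorem 4 (Constant rank).** *Let $R$ be $m$-strongly convex and $M$-smooth. Suppose that $Dh$ is $L$-Lipschitz and has constant positive rank on the closed ball of radius $\sigma/(10L)$ around $w_0$. Set $d=\sqrt{2\kappa}\,\|y_0-y^\star\|/(\alpha\sigma)$. If $\kappa\delta\le1/15$, then $w(t)$ converges at rate $O(e^{-m\sigma^2t/2})$ to a local minimizer of $F_\alpha$, and for all $t\ge0$,*
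$$\|w(t)-w_0\|\le d,\qquad\|w(t)-\bar w(t)\|\le5\kappa\delta\,d,\qquad\|y(t)-\bar y(t)\|\le6\kappa\delta\,\alpha\|A\|d.$$

## 3 Worst-Case Examples

### 3.1 Over-parameterized models

**Theorem 5 (Optimality).** *There is a numerical constant $C$ with the following property. For all $\alpha\ge\Lambda\ge C$ there exist*

- *a dimension $n\le C\Lambda$, a model $h:\mathbb R^n\to\mathbb R^n$ and a point $w_0$ such that $h(w_0)=0$, $\mathrm{Lip}(Dh)\le C$ and all singular values of $Dh(w_0)$ lie in $[1/2,2]$,*
- *a $1$-smooth and $e^{-C\Lambda^2}$-strongly convex loss with $\|y^\star\|=1$,*
- *a time $T\le e^{C\Lambda^2}$,*

*such that*
$$\|y(T)-\bar y(T)\|\ge\frac{\Lambda}{C\alpha}\qquad\text{and}\qquad\|w(T)-\bar w(T)\|\ge\frac{\Lambda}{C\alpha^2}.\tag{a}$$
*If $\alpha=\Lambda$, they can instead be chosen so that $w(t)$ converges to a local minimizer of $F_\alpha$ that is not global, and*
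$$\|w(T)-w_0\|\ge1/C,\qquad\|y(T)-\bar y(T)\|\ge\alpha/C.\tag{b}$$

With $\kappa=e^{C\Lambda^2}$, this has three consequences.

- By (a), the error rates in Theorems 1 and 2 are attained.
- By (b), the factor $\sqrt{1+\log\kappa}$ in (3) cannot be replaced by any $o(\sqrt{\log\kappa})$. The same holds for $\sqrt{\log T}$ in Theorem 1.
- The threshold in Theorem 3 must grow at least linearly in $n$.

In these examples, the loss makes its gradient flow spiral slowly towards $y^\star$ through about $\Lambda$ directions. The model rotates each sphere by an angle that depends on its radius. This slows the inward drift in (a) and reverses it in (b).

### 3.2 Under-parameterized models

The order $\kappa$ in Theorem 4 is also necessary. Take $h(w)=(w,w^2/2)$, $w_0=0$ and
$$R(y)=\tfrac12(y_1-1)^2+\tfrac\kappa2(y_2-1)^2,$$
so that $\sigma=L=1$ and $\|y^\star\|=\sqrt2$. For $\alpha=\kappa/2$, the variable $u=\alpha w$ solves $u'=1+u-u^3/\alpha$, so it converges to a limit larger than $\sqrt\alpha$. Thus $y_2=u^2/(2\alpha)$ eventually exceeds $1/2$, while $\bar y_2\equiv0$.

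## 4 Discussion

The scale needed for lazy training at all times is of order $\sqrt{\log\kappa}$ for over-parameterized models and of order $\kappa$ for models of constant rank. In the first case, the gradient of the loss is controlled by the speed of the parameters, so error accumulates only while they move. In the second case, a large gradient can persist at equilibrium and act on the curvature of the model.

We have treated gradient flows only, and we have not determined the optimal dependence on $n$ in Theorem 3. The losses in Theorem 5 are specially constructed, so smaller classes such as quadratic losses may allow a smaller scale.

## References

[1] S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.

[2] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018.

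[3] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* 28, 1978.

[4] E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

[5] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[6] S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.

[7] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019. arXiv:1812.07956.

[8] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.

[9] P. Deuflhard, G. Heindl. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* 16, 1979.

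[10] E. Durand-Cartagena, A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proc. Amer. Math. Soc.* 147, 2019.

[11] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR* 22, 2021.

[12] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[13] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

[14] C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307, 2020.

[15] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.

[16] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

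[17] J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606, 2026.

[18] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

# Supplementary material

Appendix A proves the upper bounds. Appendix B constructs the examples of Theorem 5.

## A Proofs of the upper bounds

We may assume $\Delta>0$, since otherwise both flows are constant.

### A.1 Two lemmas for over-parameterized models

Set $g=K^{-1/2}h$ and $f(z)=\alpha^{-2}R(\alpha K^{1/2}z)$, so that $f$ is convex and $F_\alpha=f\circ g$. Write
$$z=K^{-1/2}y/\alpha,\quad\bar z=K^{-1/2}\bar y/\alpha,\quad J=Dg(w(t)),\quad G=\nabla f(z),\quad\Phi(t)=f(z(t)).$$
Let $J_0$ and $z_0$ be the initial values of $J$ and $z$. Since $J_0J_0^\top=I$,
$$w'=-J^\top G,\qquad z'=-JJ^\top G,\qquad\bar z'=-\nabla f(\bar z),\qquad\bar w-w_0=J_0^\top(\bar z-z_0).$$

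Put $d=D/\alpha$, $\varepsilon=2\omega d$ and $\ell(t)=\int_0^t\|w'\|$. Then $\|\bar w-w_0\|\le d$ up to time $T$, and $\varepsilon\le1/25$ under the hypotheses of Theorems 1 to 3.

Call a finite time $t\le T$ *admissible* if $\|w-w_0\|\le2d$ on $[0,t]$. On such an interval $\|J-J_0\|\le\varepsilon$, so the $n$ singular values of $J$ lie in $[1-\varepsilon,1+\varepsilon]$. In particular,
$$\|G\|\le\frac{\|w'\|}{1-\varepsilon},\qquad\|w'\|\le\frac{\|z'\|}{1-\varepsilon},\qquad\|I-JJ^\top\|\le2\varepsilon+\varepsilon^2.\tag{4}$$

**Lemma A.1 (Length controls the error).** *For every admissible $t$,*
$$\|z(t)-\bar z(t)\|\le6\omega d\,\ell(t),\qquad\|w(t)-\bar w(t)\|\le12\omega d\,\ell(t).$$
*If there is $\ell_*<1/(12\omega)$ such that $\ell(t)\le\ell_*$ for every admissible $t$, then every finite $t\le T$ is admissible.*

*Proof.* We have $(z-\bar z)'=-(\nabla f(z)-\nabla f(\bar z))+(I-JJ^\top)G$. By monotonicity of $\nabla f$,
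$$\tfrac12\big(\|z-\bar z\|^2\big)'\le\|(I-JJ^\top)G\|\,\|z-\bar z\|.$$
With (4), this gives $\|z-\bar z\|\le\frac{2\varepsilon+\varepsilon^2}{1-\varepsilon}\ell\le2.2\,\varepsilon\ell$. Next,
$$w-\bar w=\big[w-w_0-J_0^\top(z-z_0)\big]+J_0^\top(z-\bar z).$$
The bracket vanishes at time $0$, and its derivative is $-\big[(J-J_0)^\top+J_0^\top(I-JJ^\top)\big]G$. The norm of the bracket is therefore at most $\frac{3\varepsilon+\varepsilon^2}{1-\varepsilon}\ell\le3.2\,\varepsilon\ell$. Both estimates follow.

Under the last hypothesis, $\|w(t)-w_0\|\le d+12\omega d\ell_*<2d$ at every admissible time. By continuity, the closed interval of admissible times cannot end before $T$. ∎

**Lemma A.2 (Weighted energy).** *For every admissible $t$,*
$$\int_0^ts\|w'(s)\|^2ds=\int_0^t\big(\Phi(s)-\Phi(t)\big)ds\le d^2\big(2+9\omega\ell(t)\big).$$

*Proof.* The equality follows from $\Phi'=-\|w'\|^2$ by integration by parts. For $s\le t$, Taylor's formula gives
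$$\|z(t)-z(s)-J(s)(w(t)-w(s))\|\le\tfrac\omega2(4d)^2=8\omega d^2.$$
By convexity of $f$ and (4),
$$\Phi(s)-\Phi(t)\le\langle G(s),z(s)-z(t)\rangle\le-\langle w'(s),w(s)-w(t)\rangle+9\omega d^2\|w'(s)\|.$$
The first term on the right integrates to $\frac12\|w_0-w(t)\|^2\le2d^2$. ∎

### A.2 Proof of Theorem 1 (finite horizon)

Let $t$ be admissible and set $t_0=D^2/\Delta$. Then $t_0\int_0^t\|w'\|^2\le t_0\Delta/\alpha^2=d^2$. By Cauchy–Schwarz, Lemma A.2 and (1),
$$\ell(t)^2\le\int_0^t(s+t_0)\|w'\|^2ds\int_0^t\frac{ds}{s+t_0}\le d^2\big(3+9\omega\ell(t)\big)\Lambda^2.$$
Since $\omega d\Lambda\le1/50$, the ratio $x=\ell(t)/(d\Lambda)$ satisfies $x^2\le3+0.18x$. Hence
$$\ell(t)\le2d\Lambda.\tag{5}$$
Lemma A.1 applies with $\ell_*=4d\Lambda$, because $12\omega\ell_*\le48/50$. Since $\|y-\bar y\|_K=\alpha\|z-\bar z\|$, it gives (2). ∎

### A.3 Proof of Theorem 2 (strongly convex loss)

**Step 1.** Let $\mu=m\sigma^2$ and $V=\Phi-\min f$. The function $f$ is $\mu$-strongly convex, so $\|G\|^2\ge2\mu V$. At admissible times, (4) gives
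$$-V'=\|w'\|^2\ge1.8\,\mu V.\tag{6}$$

**Step 2.** We show that $\ell(t)\le4d\Lambda$ for every admissible $t$. For $t\le2/\mu$, the proof of (5) applies unchanged. Suppose that $t>2/\mu$. By (6), $V(1/\mu)\ge e^{1.8}V(2/\mu)\ge6V(2/\mu)$. Since $V$ is nonincreasing, Lemma A.2 and (5) at time $2/\mu$ give
$$\frac5\mu V(2/\mu)\le\int_0^{2/\mu}\big(V(s)-V(2/\mu)\big)ds\le d^2(2+18\omega d\Lambda)\le2.5\,d^2.$$
By (6) again, $\|w'\|\le-V'/\sqrt{1.8\mu V}$ as long as $V>0$. Therefore
$$\ell(t)-\ell(2/\mu)\le2\sqrt{\frac{V(2/\mu)}{1.8\mu}}\le2d,$$
and the claim follows. Lemma A.1 now shows that all times are admissible and gives (2). The decay of the loss follows from (6).

**Step 3.** For the second part, take $\omega=L/\sigma$ and $D=2\|y_0-y^\star\|/\sigma$, so that $\omega D/\alpha=2\delta$. Smoothness gives $\Delta\le\frac M2\|y_0-y^\star\|^2$, hence $2\Delta/(\mu D^2)\le\kappa/4$. We may therefore take $\Lambda=\sqrt{1+\log\kappa}$, and the condition $\alpha\ge50\omega D\Lambda$ becomes (3). The bound on $\|y-y^\star\|$ follows from $\frac m2\|y-y^\star\|^2\le R(y)-\min R$. ∎

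### A.4 Proof of Theorem 3 (fixed number of outputs)

Let $t$ be admissible. Set $\eta=3\varepsilon$, so that $\eta\le1/(4\Gamma^2)$, and let $\ell_z(s)=\int_0^s\|z'\|$. On $[0,t]$,
$$z'=-G+\big(I-(JJ^\top)^{-1}\big)z',\qquad\|I-(JJ^\top)^{-1}\|\le(1-\varepsilon)^{-2}-1\le\eta.$$
For $s\le u\le t$, convexity gives $\langle G(s),z(u)-z(s)\rangle\le\Phi(u)-\Phi(s)\le0$. Hence
$$\langle z'(s),z(u)-z(s)\rangle\ge-\eta\|z'(s)\|\,\big(\ell_z(u)-\ell_z(s)\big).$$
Equivalently, the curve $Z=(z,\sqrt\eta\,\ell_z)$ in $\mathbb R^{n+1}$ satisfies $\langle Z'(s),Z(u)-Z(s)\rangle\ge0$. It is therefore self-contracted.

The set $z([0,t])$ has diameter at most $4d(1+\varepsilon)\le4.2d$, so
$$\ell_z(t)\le\Gamma\big(4.2d+\sqrt\eta\,\ell_z(t)\big)\le4.2\,\Gamma d+\tfrac12\ell_z(t).$$
By (4), $\ell(t)\le10\Gamma d$. Since $120\,\Gamma\omega d<1$, Lemma A.1 gives the three bounds.

If $T=\infty$, the path has finite length, so it converges to a critical point of $F_\alpha$. The differential $Dg$ is surjective at that point, so $\nabla f$ vanishes at its image. By convexity, the limit is a global minimizer. ∎

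### A.5 Proof of Theorem 4 (constant rank)

In this proof we set $f(z)=\alpha^{-2}R(\alpha z)$, $z=h(w)$, $\bar z=\bar h(\bar w)$, $J=Dh(w)$, $G=\nabla f(z)$, $\bar G=\nabla f(\bar z)$, $\mu=m\sigma^2$ and $b=\|y_0-y^\star\|/\alpha$. Along the flow $f(z)-\min f\le Mb^2/2$, so $\|G\|\le Mb$. We will use
$$LMb=\kappa\delta\mu,\qquad Ld/\sigma=\sqrt{2\kappa}\,\delta<1/10.$$

**Step 1 (length).** Consider an interval $[0,t]$ on which $w$ stays in the ball. The rank is constant, so the positive singular values of $J$ are at least $0.9\sigma$. The velocity $v=-J^\top G$ is locally Lipschitz and orthogonal to $\ker J$. For almost every time, $\langle z',G'\rangle\ge m\|z'\|^2$ with $z'=Jv$, and so
$$\tfrac12(\|v\|^2)'=-\langle J'v,G\rangle-\langle Jv,G'\rangle\le(\kappa\delta-0.81)\mu\|v\|^2\le-\tfrac\mu2\|v\|^2.$$
Thus $\mathcal E(s)=\int_s^t\|v\|^2$ satisfies $\mu\mathcal E\le\|v\|^2$. It follows that $\|v\|\le-\mathcal E'/\sqrt{\mu\mathcal E}$ wherever $\mathcal E>0$, and the length of the path is at most $2\sqrt{\mathcal E(0)/\mu}\le d$. Hence $w$ never reaches the boundary of the ball, and it converges at the stated rate to a critical point $w_\infty$.

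**Step 2 (local minimality).** By the constant rank theorem, every point near $w_\infty$ has the same image under $h$ as a nearby point $w_\infty+u$ with $u\perp\ker Dh(w_\infty)$. For small such $u$, strong convexity, criticality and Taylor's formula give
$$F_\alpha(w_\infty+u)-F_\alpha(w_\infty)\ge\tfrac12\big(0.8\mu-LMb\big)\|u\|^2\ge0.$$

**Step 3 (comparison).** Let $\Pi$ be the orthogonal projector onto $(\ker A)^\perp$. We can write $v=J^\top x$ with $\|x\|\le\|v\|/(0.9\sigma)$, and then $(I-\Pi)v=(I-\Pi)(J-A)^\top x$. Since $(I-\Pi)\bar w'=0$,
$$\|(I-\Pi)(w-\bar w)\|\le\frac{Ld^2}{0.9\sigma}\le2\kappa\delta d.$$

Let $\zeta=\Pi(w-\bar w)$ and $e=h(w)-\bar h(w)$. Then $A\zeta=z-\bar z-e$ and $\|e\|\le Ld^2/2$. We use the inequalities
$$\langle z-\bar z,G-\bar G\rangle\ge\tfrac m2\|z-\bar z\|^2+\tfrac1{2M}\|G-\bar G\|^2,\qquad\|z-\bar z\|^2\ge\tfrac12\sigma^2\|\zeta\|^2-\|e\|^2.$$
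They give
$$\begin{aligned}\tfrac12(\|\zeta\|^2)'&=-\langle A\zeta,G-\bar G\rangle-\langle(J-A)\zeta,G\rangle\\&\le-\tfrac\mu4\|\zeta\|^2+M\|e\|^2+\mu\kappa\delta d\|\zeta\|\\&\le-\tfrac\mu8\|\zeta\|^2+\tfrac52\mu(\kappa\delta d)^2.\end{aligned}$$
Hence $\|\zeta\|^2\le20(\kappa\delta d)^2$, and $\|w-\bar w\|\le5\kappa\delta d$ by orthogonality. The output bound follows from $z-\bar z=A\zeta+e$ and $\|e\|\le\sigma\kappa\delta d$. ∎

## B Construction of the examples

In this appendix, $c$ and $C$ denote positive numerical constants that may change from line to line. We fix $c_0=10^{-6}$ and $q=2000$.

### B.1 A curve on the sphere

**Lemma B.1.** *For every integer $N\ge2$ there are a skew-symmetric operator $\Omega$ on $\mathbb R^{4N}$ with $\|\Omega\|\le15$, and a curve $\gamma(s)=e^{s\Omega}\gamma(0)$ with $\gamma(s),\gamma'(s)$ orthonormal, such that $k(\tau)=\langle\gamma(s),\gamma(s+\tau)\rangle$ satisfies:*

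1. *$|k'(\tau)+\tau|\le\frac{15}2\tau^2$ for all $\tau$, and hence $k(\tau)\le1-\tau^2/4$ on $[0,1/15]$;*
2. *$k\ge0$, $k'\le0$ and $\tau k(\tau)\le15$ on $[0,N/3]$.*

*Proof.* Consider the Jackson kernel
$$P(x)=\left(\frac{\sin(Nx/2)}{\sin(x/2)}\right)^4=\sum_{|j|\le2N-2}P_je^{ijx}.$$
The sequence $(P_j)$ is the convolution square of $(N-|j|)_+$. It is even and nonincreasing in $|j|$, as one sees by writing each factor as a sum of indicators of centered intervals. Therefore
$$Q(x):=\int_x^\pi P(t)\sin t\,dt=\sum_{j=0}^{2N-1}a_j\cos jx$$
has nonnegative coefficients. Indeed, $a_j=(P_{j-1}-P_{j+1})/j$ for $j\ge1$, and $a_0$ is the mean of $Q$ on $[0,\pi]$, where $Q$ is nonnegative and nonincreasing.

On $(0,\pi]$ we have $P(t)\sin t\le\min(N^4t,\pi^4t^{-3})$. On $[0,\pi/N]$ we have $P(t)\sin t\ge(2N/\pi)^4\,2t/\pi$. Hence
$$N^2/2\le Q(0)\le50N^2,\qquad Q(x)\le\frac{\pi^4}{2x^2}\ \text{ on }(0,\pi],\qquad Q''(0)=-N^4.$$

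Let $\nu=N^2/\sqrt{Q(0)}$, which lies in $[N/\sqrt{50},\sqrt2N]$. Identify $\mathbb R^{4N}$ with $\mathbb C^{2N}$, let $\Omega$ multiply coordinate $j\in\{0,\dots,2N-1\}$ by $ij/\nu$, and set $\gamma(0)=(\sqrt{a_j/Q(0)})_j$. Then $\|\Omega\|\le15$, $k(\tau)=Q(\tau/\nu)/Q(0)$ and $\|\gamma'\|^2=-k''(0)=1$.

Part 1 follows from $|k'''|\le\|\Omega\|\|\gamma'\|^2\le15$. Part 2 follows from $\pi\nu\ge N/3$ and $k(\tau)\le\min(1,2\pi^4/\tau^2)$ on $(0,\pi\nu]$. ∎

### B.2 A loss with spiral trajectories

We use the following extension theorem from [2]; see [18] for finite sets. Let $(x_i,\varphi_i,G_i)$ be any family of points, values and vectors in a Hilbert space, and set
$$B_{ij}=\varphi_j-\varphi_i-\langle G_i,x_j-x_i\rangle.$$
If $B_{ij}\ge\frac1{2M}\|G_i-G_j\|^2$ for all $i,j$, then there is an $M$-smooth convex function with value $\varphi_i$ and gradient $G_i$ at each $x_i$.

As a consequence, suppose that for some $\iota\in(0,1]$ and all $i,j$,
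$$B_{ij}\ge\iota\big(\|x_i-x_j\|^2+\|G_i-G_j\|^2\big).\tag{7}$$
Then there is an extension that is $\iota$-strongly convex and $(3/\iota)$-smooth. To see this, subtract the values and gradients of $\frac\iota2\|x\|^2$ from the data, apply the theorem with $M=2/\iota$, and add the quadratic back.

**Lemma B.2.** *Let $H\ge1$ and $S\le N/3$. Let $\vartheta:[0,S]\to[e^{-H},1/40]$ be smooth, with $0\le\vartheta'\le1$ and $\int_0^S1/\vartheta\le H$. Let $E\subset[e^{-H},1]\times[0,S]$ satisfy*
$$r_2/r_1\le1+c_0(1+s_2-s_1)\quad\text{for all }(r_1,s_1),(r_2,s_2)\in E\text{ with }s_1\le s_2.\tag{8}$$
*Then there is an $e^{-CH}$-strongly convex and $e^{CH}$-smooth function $f\ge0$ on $\mathbb R^{4N}$ such that $f(0)=0$ and*
$$-\nabla f(r\gamma(s))=\lambda(r,s)\big(\gamma'(s)-\vartheta(s)\gamma(s)\big)\qquad\text{for }(r,s)\in E,$$
*where $\lambda$ is smooth and $\lambda\ge e^{-CH}$.*

*Proof.* Let $a(s)=\exp(-\int_0^s1/\vartheta)$. To each $(r,s)\in E$ we attach the data
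$$x=r\gamma(s),\qquad\varphi=(r\,a(s))^q,\qquad G=\frac{q\varphi}r\Big(\gamma(s)-\frac{\gamma'(s)}{\vartheta(s)}\Big),$$
so that $\lambda=q\varphi/(r\vartheta)$. We add the datum $(0,0,0)$, which makes $0$ the minimizer of any convex extension. On the rectangle $[e^{-H},1]\times[0,S]$ we have $\varphi\ge e^{-CH}$, and the maps $x$ and $G$ are bounded by $e^{CH}$ and $e^{CH}$-Lipschitz. It remains to check (7) with $\iota=e^{-CH}$.

For a pair that involves the origin, $B$ equals $\varphi$ or $(q-1)\varphi$, and (7) follows.

For two points of $E$, write $\tau=s_2-s_1$, $v=r_2/r_1$, $\xi=v\,a(s_2)/a(s_1)$ and $\vartheta_1=\vartheta(s_1)$. Since $\langle\gamma'(s_1),\gamma(s_2)\rangle=-k'(\tau)$,
$$\frac{B_{12}}{\varphi_1}=\xi^q-1+q-qv\Big(k(\tau)+\frac{k'(\tau)}{\vartheta_1}\Big).\tag{9}$$

*Case $\tau\ge1/15$.* By Lemma B.1 and (8), $k'(\tau)\le0$ and
$$vk(\tau)\le1-\tfrac1{900}+16c_0\le1-\tfrac1{1000}.$$
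Thus $B_{12}/\varphi_1\ge q/1000-1=1$, and (7) follows.

*Case $\tau<1/15$, including all negative $\tau$.* Rewrite (9) as
$$\frac{B_{12}}{\varphi_1}=\big[\xi^q-1-q(\xi-1)\big]+qv\Big[\frac{a(s_2)}{a(s_1)}-k(\tau)-\frac{k'(\tau)}{\vartheta_1}\Big].$$
The first bracket equals $(\xi-1)^2\sum_{j=0}^{q-2}(q-1-j)\xi^j$, so it is at least $(\xi-1)^2$.

Because $\vartheta$ is nondecreasing, $a(s_2)/a(s_1)\ge e^{-\tau/\vartheta_1}$ for both signs of $\tau$. We also have $k\le1$ and $e^{-u}-1+u\ge u^2/(2+u_+)$ for all real $u$. By Lemma B.1, the second bracket is at least
$$\frac{\tau^2}{\vartheta_1}\Big(\frac1{2\vartheta_1+\tau_+}-\frac{15}2\Big)\ge\tau^2,$$
where we used $2\vartheta_1+\tau_+\le7/60$. Finally, $|r_2-r_1|\le|v-1|\le|\xi-1|+e^{CH}|\tau|$. Thus $B_{12}\ge e^{-CH}\big((r_2-r_1)^2+\tau^2\big)$, and (7) follows from the Lipschitz bounds.

In all cases $B_{12}>0$ for distinct data. Since $x_1=x_2$ would give $B_{12}+B_{21}=0$, the points $x$ are distinct and the data are well defined. ∎

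### B.3 A model that rotates spheres

For a smooth function $\psi:[0,\infty)\to\mathbb R$, define
$$g(u)=e^{\psi(\|u\|)\Omega}u,\qquad\text{so that}\qquad Dg(u)=e^{\psi(\|u\|)\Omega}\Big(I+\psi'(\|u\|)\frac{\Omega uu^\top}{\|u\|}\Big).\tag{10}$$
The fraction is understood as $0$ at $u=0$, and it is Lipschitz in $u$ with a numerical constant. The map $g$ is a norm-preserving $C^1$ diffeomorphism, whose inverse is obtained by replacing $\psi$ with $-\psi$.

At a point where $g(u)=r\gamma(s)$, we have
$$Dg(u)=\big(I+b\,\gamma'(s)\gamma(s)^\top\big)U,\qquad b=r\psi'(r),$$
where $U=e^{\psi(r)\Omega}$ is orthogonal. For $f$ from Lemma B.2 and $(r,s)\in E$, it follows that
$$-Dg\,Dg^\top\nabla f=\lambda\big[(b-\vartheta)\gamma+(1+b(b-\vartheta))\gamma'\big].$$
Consequently, any solution of
$$\frac{dr}{dt}=\lambda(b-\vartheta),\qquad r\frac{ds}{dt}=\lambda\big(1+b(b-\vartheta)\big)\tag{11}$$
that stays in $E$ gives the image $z=r\gamma(s)$ under $g$ of a gradient flow of $f\circ g$.

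### B.4 Proof of Theorem 5

In both parts we take $N=\lceil6\Lambda\rceil$ and $H=\Lambda^2$. It suffices to construct a loss that is $e^{CH}$-smooth and $e^{-CH}$-strongly convex. Dividing it by $e^{CH}$ makes it $1$-smooth and slows both flows by the same factor.

#### Part (a): the error rates

**Step 1 (the example).** Apply Lemma B.2 with $\vartheta\equiv1/\Lambda$, $S=c_0\Lambda/2$ and $E=[e^{-c_0/2},1]\times[0,S]$. Fix a smooth function $\Psi$, supported in $[1/2,2]$, that equals $-(1-r)^2/2$ on $[3/4,5/4]$. Take $\psi=\Psi/\alpha$ in (10), and set
$$w_0=\gamma(0)/\alpha,\qquad h(w)=\frac{g(\alpha w)-\gamma(0)}\alpha,\qquad R(y)=f(\gamma(0)+y).$$
Then $h(w_0)=0$, $Dh(w_0)=I$, $\mathrm{Lip}(Dh)=\alpha\,\mathrm{Lip}(Dg)\le C$ and $\|y^\star\|=1$. The path $\alpha w$ is the gradient flow of $f\circ g$, and $\bar z=\alpha\bar w$ is the gradient flow of $f$. With $z=g(\alpha w)$, we have $y-\bar y=z-\bar z$.

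**Step 2 (the two spirals).** The path $\bar z$ is given by (11) with $b=0$. It follows the curve $e^{-\vartheta s}\gamma(s)$ until $s=S$. Its norm is nonincreasing at all times, because $0$ minimizes the convex function $f$.

For $z$, we have $b=r(1-r)/\alpha\in[0,\vartheta/2]$ on $E$, and (11) gives
$$-\vartheta+\frac b2\le\frac{d\log r}{ds}=-\frac{\vartheta-b}{1-b(\vartheta-b)}\le-\frac\vartheta2.$$
Thus $e^{-\vartheta s}\le r\le e^{-\vartheta s/2}$, and the solution stays in $E$ until $s=S$. Moreover $b\ge\vartheta s/(8\alpha)$, so $\log r\ge-\vartheta s+\vartheta s^2/(32\alpha)$. At $s_1=S/2$, the gap $\varepsilon=r(s_1)-e^{-\vartheta s_1}$ therefore satisfies
$$c\Lambda/\alpha\le\varepsilon\le1/15.$$
Let $T$ be the time at which $z$ reaches $s_1$. Since $ds/dt\ge e^{-CH}$, we have $T\le e^{CH}$.

**Step 3 (their distance).** If $\bar z$ has passed the parameter $s_1-\varepsilon$ by time $T$, then $\|\bar z(T)\|\le e^{-\vartheta s_1}+\vartheta\varepsilon$. Comparing norms gives $\|z(T)-\bar z(T)\|\ge\varepsilon/2$.

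Otherwise $\bar z(T)=e^{-\vartheta\bar s}\gamma(\bar s)$ for some $\bar s\le s_1-\varepsilon$. Both radii are at least $1/2$, so Lemma B.1 gives
$$\|z(T)-\bar z(T)\|^2\ge\tfrac12\big(1-k(s_1-\bar s)\big)\ge\varepsilon^2/8.$$

In both cases $\|y(T)-\bar y(T)\|\ge c\Lambda/\alpha$. Since $\|z-\alpha w\|\le C/\alpha$, we also obtain $\|w(T)-\bar w(T)\|\ge c\Lambda/\alpha^2$ once $\Lambda$ exceeds a numerical constant.

#### Part (b): convergence to a spurious local minimum

**Step 1 (an outward spiral).** Now $\alpha=\Lambda$, and we may assume $\alpha\ge8/c_0$. Let $\rho$ solve
$$\rho'=\frac{\rho^2}{1+2\rho^2},\qquad\rho(0)=1/\alpha,$$
up to the value $S$ at which $\rho(S)=c_0$. Since $-1\le(1/\rho)'\le-1/2$, we have $S\le2\alpha$, and $\rho(s_2)/\rho(s_1)\le1+c_0(s_2-s_1)$ for $s_1\le s_2$. Also,
$$\int_0^S\frac{ds}\rho=\int_{1/\alpha}^{c_0}\frac{1+2\rho^2}{\rho^3}d\rho\le\alpha^2=H.$$
Lemma B.2 therefore applies with $\vartheta=\rho$ and $E=\{(\rho(s),s):0\le s\le S\}$.

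Fix a smooth $\psi$ that equals $2r$ on $[0,1]$ and is constant on $[2,\infty)$. By (10), $\mathrm{Lip}(Dg)\le C$. On $E$ we have $b=2\rho$, so (11) reads $dr/ds=\rho^2/(1+2\rho^2)=\rho'$. Thus $E$ is a trajectory of (11). The gradient flow of $f\circ g$ follows the curve
$$W(s)=\rho(s)\gamma(s-2\rho(s)),\qquad\text{whose image is}\quad Y(s)=g(W(s))=\rho(s)\gamma(s),$$
with $ds/dt\ge e^{-CH}$. Set $\varphi=f\circ Y$. The gradient of $f\circ g$ at $W(s)$ is a negative multiple of $W'(s)$, so $\varphi'<0$ and
$$\nabla(f\circ g)(W(s))=\varphi'(s)\frac{W'(s)}{\|W'(s)\|^2}.\tag{12}$$

**Step 2 (a local modification).** Define $s_*$ by $\rho(s_*)=c_0/2$. On the interval where $\rho\ge c_0/4$, the first three derivatives of $W$ are bounded by $C$, and $\|W'\|\ge\rho'\ge c$.

Apply the implicit function theorem to the scalar equation $\langle w-W(s),W'(s)\rangle=0$. It gives a ball $\mathcal B$ around $W(s_*)$, of numerical radius $r_*\le c_0/4$, and a solution $s=\pi(w)$ near $s_*$ that is $C^2$ on $\mathcal B$, with first and second derivatives bounded by $C$. Since $\|W(s)\|=\rho(s)$, the curve meets $\mathcal B$ only for $|s-s_*|\le Cr_*$. For $r_*$ small enough, we therefore have
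$$\pi(W(s))=s,\qquad\nabla\pi(W(s))=\frac{W'(s)}{\|W'(s)\|^2}\qquad\text{whenever }W(s)\in\mathcal B.\tag{13}$$

Let $\beta$ be a smooth radial cutoff, compactly supported in $\mathcal B$ and equal to $1$ on the concentric ball of radius $r_*/2$. Choose a numerical $\tau_*>0$ such that $W([s_*-\tau_*,s_*])$ lies within distance $r_*/4$ of $W(s_*)$. Define $\chi\in C^{1,1}$ by
$$\chi(0)=0,\qquad\chi'(s)=\min\{1,(s_*-s)_+/\tau_*\}.$$
Thus $\chi(s)=s$ for $s\le s_*-\tau_*$, and $\chi$ attains its maximum at $s_*$. Set
$$\tilde g=g+\beta\,(Y\circ\chi\circ\pi-g).$$
Then $\mathrm{Lip}(D\tilde g)\le C$, and $\tilde g=g$ near $0$ and near $W(0)$.

**Step 3 (the modified flow).** Suppose that $s\le s_*-\tau_*$ and $W(s)\in\mathcal B$. The factor that multiplies $\beta$ vanishes at $W(s)$. At that point, therefore, $\tilde g=g$ and
$$D\tilde g=(1-\beta)Dg+\beta\,Y'\nabla\pi^\top.$$
By (12) and (13), $f\circ\tilde g$ and $f\circ g$ have the same gradient there. For $s\in[s_*-\tau_*,s_*]$, we have $f\circ\tilde g=\varphi\circ\chi\circ\pi$ near $W(s)$. Hence, for all $s\le s_*$,
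$$\nabla(f\circ\tilde g)(W(s))=\varphi'(\chi(s))\,\chi'(s)\frac{W'(s)}{\|W'(s)\|^2}.$$

The gradient flow of $f\circ\tilde g$ from $W(0)$ thus follows $W$. It reaches the parameter $s_*-\tau_*$ at a time $T\le e^{CH}$, and it converges to $W(s_*)$. Near the limit,
$$f\circ\tilde g=\varphi\circ\chi\circ\pi\ge\varphi(\chi(s_*))>0=f(\tilde g(0)),$$
and the first inequality is an equality at $W(s_*)$. So the limit is a local minimizer that is not global.

**Step 4 (normalization).** Take
$$w_0=W(0),\qquad h=\tilde g-Y(0),\qquad R(y)=\alpha^2f\big(Y(0)+y/\alpha\big).$$
Then $F_\alpha=f\circ\tilde g$, $h(w_0)=0$ and $\|y^\star\|=\alpha\rho(0)=1$. The loss $R$ has the same smoothness and strong convexity constants as $f$. The singular values of $Dh(w_0)$ lie in $[1-2/\alpha,1+2/\alpha]$.

At time $T$, both $w(T)$ and $\tilde g(w(T))$ have norm $\rho(s_*-\tau_*)\ge c_0/4$. Hence $\|w(T)-w_0\|\ge c_0/8$ and $\|y(T)-y^\star\|\ge c_0\alpha/4$. On the other hand, $\|\bar y(T)-y^\star\|\le2\|y^\star\|_K\le4$ by Section 2.1. This proves (b) for $\alpha\ge C$. ∎
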